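# Growth and Conditioning of Decompositions Revealing the Rank Profile Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank profile matrix $E$ of a matrix $A$ records the ranks of its leading sub-matrices. It is usually obtained, along with a triangular factorization $A=LEU$, from a PLUQ decomposition whose pivots lie on the ones of $E$. We study how large the factors must be in terms of $\kappa$, the ratio of $\|A\|$ to the least non-zero singular value of a leading sub-matrix.

We first construct invertible $n\times n$ integer matrices with bounded $\kappa$ on which every such PLUQ decomposition has growth $2^{\Omega(n)}$, whatever the order of its pivots. We then show that this growth is due to pivoting: every real matrix of rank $r\geq1$ has an LEU decomposition whose factors have condition numbers at most $(2\kappa)^{\log_2(r+1)+3}$. For an invertible matrix, given an upper bound on $\kappa$, factors obeying the corresponding estimate are computed in matrix multiplication time in exact real arithmetic. For each fixed $\kappa>1$ a power of $n$ is unavoidable; the best exponent for large $\kappa$ is left open. The separation also holds for invertible matrices over discretely valued fields.

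## 1 Introduction

A pivoting strategy can serve several purposes. In numerical computation it keeps intermediate entries small. In exact computation it can also exhibit the linear dependencies among rows and columns. We ask whether one strategy can do both.

The *rank profile matrix* $\mathcal R_A$ of Dumas, Pernet and Sultan [5] is the unique sub-permutation matrix whose leading sub-matrices have the same ranks as those of $A$. A decomposition $A=PLUQ$ *reveals* it if the pivots, in their initial positions, are the ones of $\mathcal R_A$. An *LEU decomposition* [9] is a factorization $A=LEU$ with $L$ invertible lower triangular, $U$ invertible upper triangular and $E$ a sub-permutation matrix. Then necessarily $E=\mathcal R_A$.

Let $S_k$ be the Schur complement left after $k$ pivots of a PLUQ decomposition. The *growth* of the decomposition is
$$g=\max_k\|S_k\|/\|A\|.$$
As $S_k$ is the product of a block of $L$ by a block of $U$, we have $\|L\|\,\|U\|\geq g\|A\|$ for any normalization of the factors.

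**Rank profiles and the size of triangular factors.** The searches and permutations that reveal $\mathcal R_A$ are analyzed in [5, 6]. There, LEU and Bruhat decompositions are derived by permuting the entries of $L$ and $U$, and the size of these entries is not considered. Growth under the usual numerical strategies has been studied from Wilkinson [14] to the recent [12], but those strategies do not reveal $\mathcal R_A$. Odeh, Olesky and van den Driessche [11] compare the growth of particular Bruhat algorithms with that of partial pivoting. Caruso [4] studies denominators in LU decompositions of random $p$-adic matrices.

For generic rank profiles, it is classical that well conditioned leading sub-matrices guarantee small growth. We know of no earlier result deciding whether this extends to other rank profile matrices, either by reordering the pivots or by using the non-uniqueness of the LEU decomposition noted in [5].

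We define in section 2 the relevant condition number $\kappa(A)$. In section 3 we show that reordering the pivots cannot prevent exponential growth. This limits every strategy revealing the rank profile matrix, whether or not it appears in [5]. In section 4 we show that other LEU decompositions are always much better, and in section 5 that their polynomial bound cannot be replaced by a sub-polynomial one. Section 6 deals with denominators. Table 1 summarizes the real case.

| Quantity | Lower bound | Upper bound | Range |
|---|---|---|---|
| Least growth of a PLUQ revealing $\mathcal R_A$ | $\kappa^{\Omega(n)}$ | $1+\kappa^{n-1}$ | $\kappa,n$ above absolute constants |
| Least $\operatorname{cond}(U)$ in an LEU | $\frac12n^{\arccos(1/\kappa)/\pi}$ | $(\kappa+\sqrt{\kappa^2-1})^{\lceil\log_2n\rceil}$ | $\kappa>1$ |

*Table 1: Worst cases over invertible real $n\times n$ matrices with $\kappa(A)\leq\kappa$.*

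Matrices are real until section 6, and $\|\cdot\|$ is the spectral norm. We write $\sigma^+(M)$ for the least non-zero singular value of $M$, and $\operatorname{cond}(M)=\|M\|/\sigma^+(M)$. The sub-matrix on rows $I$ and columns $J$ is $M_{I,J}$. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

## 2 A condition number for the rank profile matrix

**Definition 1.** For $A\neq0$, let
$$\kappa(A)=\frac{\|A\|}{\min\sigma^+(A_{1..i,1..j})},$$
where the minimum is over the non-zero leading sub-matrices.

Thus $1/\kappa(A)$ is the relative size of the least perturbation that lowers the rank of some leading sub-matrix. Well conditioned factors can only exist when $\kappa(A)$ is small.

**Lemma 1.** *Any LEU decomposition satisfies $\kappa(A)\leq\operatorname{cond}(L)\operatorname{cond}(U)$.*

*Proof.* We have $A_{1..i,1..j}=L_{1..i,1..i}\,E_{1..i,1..j}\,U_{1..j,1..j}$. The inverses of the outer factors are blocks of $L^{-1}$ and $U^{-1}$. Hence the non-zero singular values of this product are at least $1/(\|L^{-1}\|\,\|U^{-1}\|)$. Finally, $\|A\|\leq\|L\|\,\|U\|$. ∎

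Call *pivot block* the sub-matrix of $A$ on the rows and columns of the pivots taken so far. If $A$ has generic rank profile and no permutation is used, pivot blocks are leading sub-matrices, and therefore $g\leq1+\kappa(A)$.

For other rank profiles, [5] uses the *product order search*. With rows and columns kept in their initial order, the pivot at $(i,j)$ must be the only non-zero entry in the leading $i\times j$ part of the current Schur complement. This search reveals $\mathcal R_A$ [5, §5.1], and the two lexicographic searches are special cases of it.

**Lemma 2.** *On a matrix of rank $r\geq1$, a product order search has growth at most $1+\kappa(A)^{r-1}$.*

*Proof.* Assume $\|A\|=1$ and write $\kappa=\kappa(A)$. Each step subtracts a rank one matrix that vanishes in all rows above its pivot and all columns to its left.

Consider a pivot of value $p$ at $(i,j)$. Subtracting $p$ from the last entry of $A_{1..i,1..j}$ leaves a sum of rank one matrices, one for each earlier pivot in this block. The rank of the block is the total number of pivots in it, so the subtraction lowers the rank. Hence $|p|\geq1/\kappa$.

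The $k\times k$ pivot block thus has determinant at least $\kappa^{-k}$ in absolute value, and singular values at most $1$. Its inverse has norm at most $\kappa^k$, and $\|S_k\|\leq1+\kappa^k$. Lastly, $S_r=0$. ∎

**Remark 1.** Other pivot orders also reveal $\mathcal R_A$. On $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ one may start with the entry $2$. The matrix $PLP^T$ of [5, §6.1] is then not lower triangular, so the conversion to an LEU decomposition needs a condition on the order. The next section makes no assumption on the order.

## 3 A lower bound for all pivoting strategies

**Theorem 1.** *Let $\ell\geq1$ and $\beta\geq2$ be integers and $n=16\ell$. There is an invertible symmetric $n\times n$ integer matrix $A$ such that:*

1. *$A$ has an LEU decomposition whose two triangular factors have condition number $O(\beta^2)$, so that $\kappa(A)=O(\beta^4)$;*
2. *every PLUQ decomposition of $A$ revealing $\mathcal R_A$ has growth $\Omega(\beta^{\ell-7})$.*

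*The implied constants are absolute.*

Taking $\beta=2$ gives bounded $\kappa(A)$ and growth $2^{\Omega(n)}$. Letting $\beta$ vary, and appending an identity block for other dimensions, gives the first lower bound of Table 1. Lemma 2 is thus optimal up to a constant factor in the exponent.

The pivots of $A$ form two sequences, each of which can only be eliminated in its natural order. The first half of either sequence amplifies exponentially, and this is compensated by the second half of the other. Whichever sequence reaches its midpoint first therefore gets no compensation.

### 3.1 Ingredients of the construction

Consider the weighted directed graph on the vertices $x_0,\dots,x_{8\ell-1},y_0,\dots,y_{8\ell-1}$ given by Table 2, where $a_k=4(\ell+k)$.

| Type | Edge | Weight | Range |
|---|---|---|---|
| Step | $y_t\to y_{t+1}$ | $1$ | $0\leq t<8\ell-1$ |
| Step | $x_t\to x_{t+1}$ | $-1$ | $0\leq t<8\ell-1$ |
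| Shortcut | $y_{4k}\to y_{4k+2}$ | $\beta-1$ | $0\leq k<\ell$ |
| Shortcut | $y_{4k}\to y_{4k+2}$ | $-1$ | $\ell\leq k<2\ell$ |
| Shortcut | $x_{4k+1}\to x_{4k+3}$ | $-1$ | $0\leq k<2\ell$ |
| Crossing | $y_{4k}\to x_{a_k-1}$ | $\beta$ | $0\leq k<\ell$ |
| Crossing | $x_{a_k}\to y_{4k+2}$ | $1$ | $0\leq k<\ell$ |

*Table 2: Edges of the graph.*

Give $x_t$ the height $t$ and $y_t$ the height $t+4\ell-\frac32$. Each edge increases the height, by at most $2$. Index rows and columns by the vertices in increasing height, and let $e(v)$ be the canonical vector of vertex $v$.

The weighted adjacency matrix $N$ is strictly upper triangular. Let $\tau$ exchange $x_t$ and $y_t$ for every $t$, and let $E$ be its permutation matrix. We set
$$U=I_n-N,\qquad A=U^TEU. \tag{1}$$
This is an LEU decomposition, so $\mathcal R_A=E$. Its ones are at the positions $(x_t,y_t)$ and $(y_t,x_t)$.

**Lemma 3.** *Both $\|U\|$ and $\|U^{-1}\|$ are $O(\beta)$.*

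*Proof.* The matrix $U$ has bounded bandwidth and entries at most $\beta$ in absolute value. The columns $c(v)$ of $U^{-1}$ satisfy
$$c(v)=e(v)+\sum_uN_{u,v}\,c(u).$$

For $t\equiv3\pmod4$, the shortcut into $x_t$ cancels the two steps that it spans. Thus
$$c(x_t)=e(x_t)-e(x_{t-1})+\beta\,c(y_{4k}), \tag{2}$$
where the last term is present only if $t=a_k-1$ with $0\leq k<\ell$.

For $t=4k+2$ with $k<\ell$, the recurrence gives
$$c(y_t)=e(y_t)+e(y_{t-1})+\beta\,c(y_{4k})+e(x_{a_k})-c(x_{a_k-1}).$$
By (2), this is
$$c(y_t)=e(y_t)+e(y_{t-1})+e(x_{a_k})-e(x_{a_k-1})+e(x_{a_k-2}). \tag{3}$$
For $t=4k+2$ with $k\geq\ell$, we simply have $c(y_t)=e(y_t)+e(y_{t-1})$.

Any other vertex has no incoming edge except possibly a step. It lies at most three steps after $x_0$, $y_0$ or a vertex treated above. Consequently each $c(v)$ is a sum of boundedly many terms $\pm e(u)$ or $\pm\beta e(u)$, with $u$ at bounded height below $v$. So $U^{-1}$ has bounded bandwidth and entries $O(\beta)$. ∎

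With Lemma 1, this proves the first part of Theorem 1.

### 3.2 The order of the pivots

**Lemma 4.** *For each $t\geq1$, at least one of the following holds, ignoring indices out of range:*

- *(a) column $y_t$ of $A$ vanishes outside the rows $x_{t-1},x_{t+1},x_{t+2}$;*
- *(b) row $x_t$ of $A$ vanishes outside the columns $y_{t-1},y_{t+1},y_{t+2}$.*

*Proof.* Note that $U^Te(u)=e(u)-\sum_vN_{u,v}\,e(v)$.

Suppose that the only edge into $y_t$ is a step, and that no crossing leaves $x_t$ or $x_{t-1}$. Then
$$A\,e(y_t)=U^T\big(e(x_t)-e(x_{t-1})\big)$$
is supported on $x_{t-1},\dots,x_{t+2}$, and its entry at $x_t$ is $1-1=0$. This gives (a).

Suppose instead that the only edge into $x_t$ is a step, and that no crossing leaves $y_t$ or $y_{t-1}$. Then
$$A\,e(x_t)=U^T\big(e(y_t)+e(y_{t-1})\big)$$
is supported on $y_{t-1},\dots,y_{t+2}$, and its entry at $y_t$ is $1-1=0$. As $A$ is symmetric, this gives (b).

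By Table 2, the first supposition holds if $t\equiv3\pmod4$, and the second holds if $t\equiv2$. If $t\equiv0$ or $1$, the first holds for $t<4\ell$ and the second for $t\geq4\ell$. ∎

**Corollary 1.** *A PLUQ decomposition of $A$ revealing $\mathcal R_A$ takes the pivots $(x_t,y_t)$ by increasing $t$. The same holds for the pivots $(y_t,x_t)$.*

*Proof.* Let $(x_t,y_t)$ be the first pivot of its sequence taken out of turn. The earlier pivots of that sequence have indices $0,\dots,b-1$, with $b<t$. The new pivot block contains row $x_t$ and column $y_t$, but none of the other rows and columns listed in Lemma 4. It has therefore a zero row or a zero column, whereas pivot blocks are invertible. The other sequence is handled by transposition. ∎

### 3.3 Growth at the midpoint

*Proof of Theorem 1, second part.* Stop the elimination as soon as it takes a pivot of index $4\ell-1$. Up to transposition, this pivot is $(x_{4\ell-1},y_{4\ell-1})$. By Corollary 1, the set of pivot columns is
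$$J=\{y_0,\dots,y_{4\ell-1}\}\cup\{x_0,\dots,x_{b-1}\},\qquad b\leq4\ell-1,$$
and the set of pivot rows is $\tau J$. By (1), the pivot block is
$$B=\sum_v(U_{\tau v,\tau J})^T\,U_{v,J}.$$

The only vertices outside $J$ with an edge into $J$ are the $x_{a_k}$. For such a vertex $v$, the row $U_{\tau v,\tau J}$ is zero: indeed $\tau v=y_{a_k}$ has edges only to later vertices $y_t$, and $a_k\geq4\ell$. The sum can thus be restricted to $v\in J$, so that
$$B=(U_{\tau J,\tau J})^T\,E_{\tau J,J}\,U_{J,J}. \tag{4}$$

The entry $(y_0,y_{4\ell-1})$ of $(U_{J,J})^{-1}$ is the total weight of the paths from $y_0$ to $y_{4\ell-1}$ inside $J$. No crossing lies inside $J$. Each of the $\ell$ passages from $y_{4k}$ to $y_{4k+2}$ then contributes a factor $1+(\beta-1)$, and the entry equals $\beta^\ell$. From (4) and Lemma 3,
$$\|B^{-1}\|\geq\beta^\ell/\|U\|=\Omega(\beta^{\ell-1}).$$

Let $S$ be the current Schur complement. Permute $B$ to the leading position in $A$, and split the inverse of the permuted matrix into blocks $M_{ij}$. Block inversion gives $M_{22}=S^{-1}$ and $B^{-1}=M_{11}-M_{12}SM_{21}$. The first identity implies $\|A^{-1}\|\,\|S\|\geq1$, and the second then implies
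$$\|B^{-1}\|\leq2\|A^{-1}\|^2\|S\|. \tag{5}$$
Since $\|A\|$ and $\|A^{-1}\|$ are $O(\beta^2)$, we obtain $\|S\|/\|A\|=\Omega(\beta^{\ell-7})$. ∎

## 4 How to obtain well conditioned factors

The matrices (1) have good LEU decompositions that pivoting cannot reach. We now show that exponential ill-conditioning can be avoided for every matrix with bounded $\kappa(A)$. For $\lambda\geq1$, put
$$\rho(\lambda)=\lambda+\sqrt{\lambda^2-1}<2\lambda.$$

**Theorem 2.** *Let $A$ be a real $m\times n$ matrix of rank $r\geq1$. Let $\rho=\rho(\kappa(A))$ and $d=\lceil\log_2(r+1)\rceil$. Then $A$ has an LEU decomposition with*
$$\operatorname{cond}(U)\leq\rho^d,\qquad\operatorname{cond}(L)\leq\operatorname{cond}(A)\,\rho^{d+1}.$$
*If $A$ is invertible, both exponents can be replaced by $\lceil\log_2n\rceil$.*

As $\operatorname{cond}(A)\leq\kappa(A)$, both bounds are at most $(2\kappa(A))^{\log_2(r+1)+3}$.

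### 4.1 Splitting a flag

Let $V$ be a Euclidean space with a complete flag $0=G_0\subset\dots\subset G_n=V$.

**Definition 2.** For $\kappa\geq1$, a subspace $F$ is *$\kappa$-separated* from this flag if
$$\operatorname{dist}(x,F\cap G_j)\leq\kappa\operatorname{dist}(x,F)\qquad\text{for all }j\text{ and all }x\in G_j.$$

The next lemma is a consequence of Arveson's distance formula [1]. We prove it by the indefinite form method of [3, 13], which also yields an algorithm.

**Lemma 5.** *Let $F$ be $\kappa$-separated and $\lambda>\kappa$. Let $p$ be the orthogonal projection onto $H=F^\perp$. There is a linear map $T:H\to F$ such that*
$$\Phi(f+h)=\lambda^{1/2}f+\lambda^{-1/2}(h+Th),\qquad f\in F,\ h\in H,$$
*maps $(F\cap G_j)\oplus pG_j$ onto $G_j$ for every $j$, and has its singular values in $[\rho(\lambda)^{-1/2},\rho(\lambda)^{1/2}]$.*

*Proof.* Consider the quadratic form
$$q(x)=\lambda^2\|px\|^2-\|x\|^2.$$
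It is negative definite on $F\cap G_j$. By separation, it is positive definite on the orthogonal complement of $F\cap G_j$ in $G_j$. So $q$ is non-degenerate on each $G_j$, with positive index $j-\dim(F\cap G_j)$.

The Gram–Schmidt process for $q$ therefore gives $q$-orthogonal vectors $z_j\in G_j\setminus G_{j-1}$ with $q(z_j)\neq0$. Let $C$ be spanned by those with $q(z_j)>0$. Then $q$ is positive definite on $C$, so $C\cap F=0$. Counting dimensions with Sylvester's law of inertia, we get
$$G_j=(F\cap G_j)\oplus(C\cap G_j)\qquad\text{for all }j.$$
In particular $C$ is the graph of a map $T:H\to F$, and $h\mapsto h+Th$ sends $pG_j$ onto $C\cap G_j$. This proves the first claim.

Positivity of $q$ on $C$ gives $\|T\|^2\leq\lambda^2-1$. In the singular bases of $T$, the map $\Phi$ is a direct sum of scalars $\lambda^{\pm1/2}$ and of blocks
$$\lambda^{-1/2}\begin{bmatrix}\lambda&s\\0&1\end{bmatrix},\qquad s^2\leq\lambda^2-1.$$
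Each block has determinant $1$ and squared Frobenius norm at most $2\lambda=\rho(\lambda)+\rho(\lambda)^{-1}$. This proves the second claim. ∎

Separation passes to both halves of such a splitting with the same constant. A whole chain of subspaces can therefore be split in logarithmically many rounds.

**Lemma 6.** *Let $V=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_s=0$ be $\kappa$-separated subspaces, $\lambda>\kappa$ and $d=\lceil\log_2s\rceil$. There is a basis $v_1,\dots,v_n$ of $V$ such that:*

1. *each $G_j$ is spanned by $v_1,\dots,v_j$, and each $F_i$ by a subset of the basis;*
2. *the map $c\mapsto\sum_jc_jv_j$ has its singular values in $[\rho(\lambda)^{-d/2},\rho(\lambda)^{d/2}]$.*

*Proof.* We use induction on $s$. For $s=1$, take an orthonormal basis adapted to the flag. Otherwise let $k=\lfloor s/2\rfloor$ and apply Lemma 5 to $F=F_k$. After removing repetitions, the spaces $F\cap G_j$ form a complete flag of $F$, and the spaces $pG_j$ form a complete flag of $H$.

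For $i\geq k$, the subspace $F_i$ of $F$ is $\kappa$-separated from the first flag, by restriction. For $i\leq k$ and $x\in G_j$, the inclusion $F\subseteq F_i$ gives
$$\operatorname{dist}(px,\,pF_i\cap pG_j)\leq\operatorname{dist}(x,F_i\cap G_j)\leq\kappa\operatorname{dist}(x,F_i)=\kappa\operatorname{dist}(px,pF_i).$$
So $pF_i$ is $\kappa$-separated from the second flag.

Both chains have length at most $\lceil s/2\rceil$. By induction, $F$ and $H$ have bases as in the statement, with $d-1$ in place of $d$. Since $F\perp H$, their union obeys the same bounds on singular values. This union contains a basis of every $F_i$ and of every $(F\cap G_j)\oplus pG_j$.

Now apply $\Phi$. It preserves every $F_i$, as $F_i$ either contains $F$ or is contained in it. By Lemma 5 the image, suitably ordered, is the required basis. ∎

### 4.2 LEU decomposition

*Proof of Theorem 2.* Let $\kappa=\kappa(A)$ and fix $\lambda>\kappa$. Let $G_j$ be spanned by the first $j$ canonical vectors, and let $F_i$ be the kernel of the first $i$ rows of $A$. For $x\in G_j$ and $A_{1..i,1..j}\neq0$, we have
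$$\sigma^+(A_{1..i,1..j})\operatorname{dist}(x,F_i\cap G_j)\leq\|A_{1..i,1..n}\,x\|\leq\|A\|\operatorname{dist}(x,F_i). \tag{6}$$
If $A_{1..i,1..j}=0$, then $G_j\subseteq F_i$. Thus every $F_i$ is $\kappa$-separated.

The distinct $F_i$, together with $0$, form a chain with $s\leq r+1$, and $s=n$ if $A$ is invertible. Lemma 6 gives an upper triangular matrix $X=[v_1\cdots v_n]$ with $\operatorname{cond}(X)\leq\rho(\lambda)^{\lceil\log_2s\rceil}$. We take $U=X^{-1}$.

Let $I$ be the row rank profile of $A$. For $i\in I$, exactly one basis vector $v_{j(i)}$ lies in $F_{i-1}\setminus F_i$. The first non-zero entry of $Av_{j(i)}$ is then in row $i$. The remaining basis vectors span $\ker A$. Let $E$ have its ones at the positions $(i,j(i))$. If $A$ is invertible, $L=AXE^T$ is lower triangular and $\operatorname{cond}(L)\leq\operatorname{cond}(A)\operatorname{cond}(X)$.

In general, let $B$ be the matrix of the $r$ non-zero columns of $AX$. Then
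$$\|Bc\|\geq\sigma^+(A)\operatorname{dist}\Big(\sum_{i\in I}c_iv_{j(i)},\ \ker A\Big)\geq\sigma^+(A)\,\sigma^+(X)\,\|c\|,$$
so $\operatorname{cond}(B)\leq\operatorname{cond}(A)\operatorname{cond}(X)$.

We now work in $\mathbb R^m$ with its canonical flag, again written $(G_i)$. By (6) for $A^T$, Lemma 5 applies to $F=\ker A^T$. Here $H$ is the column space of $A$. Define vectors $w_1,\dots,w_m$ as follows.

- For $i\in I$, let $w_i\in H$ be such that $w_i^TAX$ is row $i$ of $E$. These vectors form the basis of $H$ dual to the columns of $B$. Row $i$ of $E$ is a combination of the first $i$ rows of $AX$, so $w_i\in pG_i$.
- For $i\notin I$, choose $w_i\in F\cap G_i$ so as to form an orthogonal basis of $F$. This is possible because $\dim(F\cap G_i)$ increases exactly at these indices. Give them the common norm $1/\|B\|$.

The family $(w_i)$ has condition number $\operatorname{cond}(B)$. Let $Y$ have the rows $\lambda^{1/2}\Phi(w_i)^T$. Each $\Phi(w_i)$ lies in $G_i$, so $Y$ is lower triangular. Each $\lambda^{1/2}\Phi(w_i)-w_i$ lies in $\ker A^T$, so $YAX=E$. Hence $L=Y^{-1}$ completes the decomposition, with $\operatorname{cond}(L)\leq\rho(\lambda)\operatorname{cond}(B)$.

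Finally let $\lambda$ decrease to $\kappa$. The matrices $X$, $Y$ and their inverses stay bounded, and $E=\mathcal R_A$ is fixed. A convergent subsequence gives the stated bounds. ∎

**Example 1.** A plane rotation by $\theta\in[0,\pi/2)$ has $\kappa=1/\cos\theta$. The two columns of $U^{-1}$ are determined up to scaling, and the cosine of their angle is $\pm\sin\theta$. The best condition number is $(1+\sin\theta)/\cos\theta=\rho(\kappa)$, so Theorem 2 is exact for $n=2$.

### 4.3 A recursive algorithm

For an orthogonal matrix $O$, the second inequality in (6) is an equality. Hence $\kappa(O)$ is exactly the least constant for which all the $F_i$ are separated. An invertible $A$ factors as $A=L_0O$, with $L_0$ lower triangular and $O$ orthogonal. Both $A$ and $O$ have the same spaces $F_i$, so $\kappa(O)\leq\kappa(A)$.

**Algorithm 1: Split$(O,\lambda)$**

**Input:** an $n\times n$ orthogonal matrix $O$ and a number $\lambda>\kappa(O)$.

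**Output:** $E=\mathcal R_O$ and an upper triangular $X$ such that $OXE^T$ is lower triangular.

1. If $n=1$, return $X=E=[1]$.
2. Let $O_1$ be the first $k=\lfloor n/2\rfloor$ rows of $O$, and $O_2$ the others.
3. Compute the unit upper triangular $Z$ for which $D=Z^T(\lambda^2O_1^TO_1-I_n)Z$ is diagonal.
4. Let $J_1=\{j:D_{jj}>0\}$ and $J_2=\{j:D_{jj}<0\}$.
5. Let $W_1=Z_{*,J_1}$ and $W_2=Z_{*,J_2}-W_1(O_1W_1)^{-1}O_1Z_{*,J_2}$.
6. For $a=1,2$, compute a QR factorization $O_aW_a=O'_aR_a$, then $(E_a,X_a)=\text{Split}(O'_a,\lambda)$.
7. Set $X_{*,J_1}=\lambda^{-1/2}W_1R_1^{-1}X_1$ and $X_{*,J_2}=\lambda^{1/2}W_2R_2^{-1}X_2$.
8. Set $E_{1..k,J_1}=E_1$ and $E_{k+1..n,J_2}=E_2$, with zeros elsewhere. Return $(E,X)$.

**Corollary 2.** *Given an invertible real $n\times n$ matrix $A$ and $\lambda>\kappa(A)$, one can compute an LEU decomposition with*
$$\operatorname{cond}(U)\leq\rho(\lambda)^{\lceil\log_2n\rceil},\qquad\operatorname{cond}(L)\leq\operatorname{cond}(A)\operatorname{cond}(U),$$
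*in $O(n^\omega)$ exact arithmetic operations, square roots and sign tests.*

*Proof.* Algorithm 1 is the induction of Lemma 6 with $F=\ker O_1$. The columns of $Z$ are the vectors $z_j$ of Lemma 5. The columns of $W_1$ span $C$, and those of $W_2$ are the projections of the other $z_j$ onto $F$ along $C$. The matrices $O_1$ and $O_2$ are isometries on $H$ and $F$ respectively. Step 6 thus chooses orthonormal coordinates adapted to the two induced flags, and step 7 applies $\Phi$. We return $U=X^{-1}$ and $L=AXE^T$.

Step 3 is a symmetric elimination whose leading principal minors are all non-zero. The inversions and orthogonal factorizations reduce to Cholesky factorizations of Gram matrices. All of these cost $O(n^\omega)$ by block recursion. The two recursive calls have half the size, so the total is $O(n^\omega)$. ∎

**Remark 2.** The algorithm searches for no pivot and tests no entry for equality with zero. The rank profile matrix is read from the signs in step 4. We do not analyze its rounding errors.

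## 5 A lower bound for all LEU decompositions

A power of $n$ is needed in Theorem 2, even when $\kappa$ is close to $1$. The example is a finite section of Babenko's conditional basis [2], with the angle estimate of Helson and Szegő [7]. For generic rank profiles, polynomial behavior of this kind is familiar from the theory of such bases and of chains of projections [10].

**Theorem 3.** *For $0<\theta<\pi/2$ and $n\geq1$, there is an $n\times n$ orthogonal matrix $O$ with $\kappa(O)\leq1/\cos\theta$, all of whose LEU decompositions satisfy*
$$\operatorname{cond}(L)=\operatorname{cond}(U)\geq\tfrac12\,n^{\theta/\pi}.$$

*Proof.* Let $\alpha=2\theta/\pi$. Let $V$ be the space of real polynomials of degree less than $n$, with
$$\|f\|^2=\int|f(z)|^2\,|1-z|^\alpha.$$
Integrals are averages over the unit circle. Let $G_j$ consist of the polynomials of degree less than $j$, and $F_i$ of the multiples of $z^i$.

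For $f\in F_i$ and $h\in G_i$, the function $f\bar h$ agrees on the circle with a polynomial without constant term. Hence $\int f\bar h\,(1-z)^\alpha=0$. Write $(1-z)^\alpha=|1-z|^\alpha e^{\mathrm i\varphi}$, where $|\varphi|\leq\theta$. Since $|1-e^{\mathrm i\varphi}\cos\theta|\leq\sin\theta$, we get
$$|\langle f,h\rangle|=\Big|\int f\bar h\,|1-z|^\alpha\,(1-e^{\mathrm i\varphi}\cos\theta)\Big|\leq\sin\theta\,\|f\|\,\|h\|.$$
So $\operatorname{dist}(h,F_i)\geq\cos\theta\,\|h\|$. Any element of $G_j$ is a sum $h+f$ with $h\in G_i$ and $f\in F_i\cap G_j$. It follows that each $F_i$ is $(1/\cos\theta)$-separated.

Identify $V$ with $\mathbb R^n$ through an orthonormal basis adapted to $(G_j)$. Let $O$ be an orthogonal matrix whose first $i$ rows span $F_i^\perp$ for every $i$. Then $\kappa(O)\leq1/\cos\theta$. Moreover $\mathcal R_O=I_n$, because $F_i\cap G_i=0$.

If $O=LU$, then $\operatorname{cond}(L)=\operatorname{cond}(U)$. Column $j$ of $U^{-1}$ lies in $G_j\cap F_{j-1}=\mathbb Rz^{j-1}$. The map $f(z)\mapsto f(-z)$ is therefore $U^{-1}\operatorname{diag}(1,-1,1,\dots)\,U$, and its norm is at most $\operatorname{cond}(U)$.

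Take $f$ proportional to $\sum_{k=1}^n\sin\frac{k\pi}{n+1}\,z^{k-1}$, with $\int|f|^2=1$, and let $\psi=\pi/(2n+2)$. The coefficients of $f$ form an eigenvector of the tridiagonal matrix $(-1,2,-1)$, which gives
$$\int|f|^2|1-z|^2=4\sin^2\psi,\qquad\int|f|^2|1+z|^2=4\cos^2\psi.$$
Jensen's inequality yields $\|f\|^2\leq(2\sin\psi)^\alpha$. From $|1+z|^\alpha\geq2^{\alpha-2}|1+z|^2$ we get $\|f(-z)\|^2\geq2^\alpha\cos^2\psi$. Consequently
$$\operatorname{cond}(U)^2\geq\frac{\cos^2\psi}{\sin^\alpha\psi}\geq\frac12\Big(\frac{2n}{\pi}\Big)^\alpha\geq\frac{n^\alpha}{4}.\qquad∎$$

**Remark 3.** For $1<\kappa\leq2$, the exponents $\arccos(1/\kappa)/\pi$ and $\log_2\rho(\kappa)$ are within a factor $6$ of each other. Both are then of order $\sqrt{\kappa-1}$. For large $\kappa$ they do not match, and we do not know whether a bound polynomial in $n$ and $\kappa$ jointly holds.

## 6 Denominators in exact arithmetic

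Let $K$ be a field with a discrete non-archimedean absolute value, such as $\mathbb Q$ with the $p$-adic one. Vectors and matrices carry the maximum norm. Singular values are the absolute values of the invariant factors over the valuation ring. The quantities $\kappa$, $\operatorname{cond}$ and $g$ are defined as before.

We use the standard facts (see [8]) that every subspace has an orthogonal complement, that every flag has an adapted orthonormal basis, and that $\|Mx\|\geq\sigma^+(M)\operatorname{dist}(x,\ker M)$. Lemma 1 and inequality (6) remain valid.

**Theorem 4.**

1. *For $\beta\in K$ with $|\beta|>1$, the matrix (1) has $\kappa(A)\leq|\beta|^4$. Every PLUQ decomposition revealing $\mathcal R_A$ has growth at least $|\beta|^{\ell-7}$.*
2. *Every invertible $A\in K^{n\times n}$ has an LEU decomposition with $\operatorname{cond}(U)\leq\kappa(A)^{\lceil\log_2n\rceil}$ and $\operatorname{cond}(L)\leq\operatorname{cond}(A)\operatorname{cond}(U)$.*

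*Proof.* The identities of section 3 hold over any field. By the ultrametric inequality, the proof of Lemma 3 gives $\|U\|,\|U^{-1}\|\leq|\beta|$, and (5) holds without the factor $2$. Thus $\|S\|\geq|\beta|^{\ell-5}$ and $\|A\|\leq|\beta|^2$, which proves the first part.

For the second part, only Lemma 5 has to be replaced. Let $\kappa=\kappa(A)$, let $H$ be an orthogonal complement of $F$, and let $p$ be the projection onto $H$ along $F$. Choose an orthonormal basis of $H$ adapted to $(pG_j)$.

For a basis vector $h$, let $j$ be least with $h\in pG_j$. By separation, $h$ has a preimage $h+Th\in G_j$ of norm at most $\kappa$. Extending by linearity defines $T:H\to F$ with $\|T\|\leq\kappa$. Choose $\delta\in K$ with $|\delta|=1/\kappa$, and put
$$\Phi(f+h)=f+\delta(h+Th),\qquad\text{so that}\qquad\Phi^{-1}(f+h)=f-Th+h/\delta.$$
Then $\Phi$ maps $(F\cap G_j)\oplus pG_j$ onto $G_j$, with $\|\Phi\|\leq1$ and $\|\Phi^{-1}\|\leq\kappa$. The induction of Lemma 6 now gives $\|X\|\leq1$ and $\|X^{-1}\|\leq\kappa^{\lceil\log_2n\rceil}$. We conclude with $U=X^{-1}$ and $L=AXE^T$. ∎

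**Example 2.** Take $K=\mathbb Q$ with the $2$-adic absolute value and $\beta=1/2$. The factors in (1) and their inverses have denominators at most $2$. Yet every PLUQ decomposition revealing the rank profile matrix has a Schur complement with an entry whose denominator is divisible by $2^{\ell-5}$, for $\ell\geq5$.

## References

1. W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20, 1975.
2. K. I. Babenko. On conjugate functions. *Dokl. Akad. Nauk SSSR* 62, 1948.
3. J. A. Ball and I. Gohberg. A commutant lifting theorem for triangular matrices with diverse applications. *Integral Equations Operator Theory* 8, 1985.
4. X. Caruso. Random matrices over a DVR and LU factorization. *J. Symbolic Comput.* 71, 2015.
5. J.-G. Dumas, C. Pernet and Z. Sultan. Computing the rank profile matrix. *ISSAC*, 2015. arXiv:1501.05239.
6. J.-G. Dumas, C. Pernet and Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. *J. Symbolic Comput.* 83, 2017. arXiv:1601.01798.
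7. H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 1960.
8. K. S. Kedlaya. *p-adic Differential Equations.* Cambridge University Press, 2010.
9. G. I. Malaschonok. Fast generalized Bruhat decomposition. *CASC*, 2010.
10. C. A. McCarthy and J. Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. *Comm. Pure Appl. Math.* 18, 1965.
11. O. H. Odeh, D. D. Olesky and P. van den Driessche. Bruhat decomposition and numerical stability. *SIAM J. Matrix Anal. Appl.* 19, 1998.
12. R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
13. A.-J. van der Veen. A Schur method for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 17, 1996.
14. J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM* 8, 1961.
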